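# Second-order efficient estimation of the distribution of regression errors with finite support

Claude

*Autonomous unpublished manuscript*

**Abstract** For direct observations, smoothing improves on the empirical distribution function by an explicit second-order term. Efromovich (2007) conjectured that second-order efficiency is also possible for unobserved regression errors. This article determines when it is. We consider heteroscedastic regression with a $d$-dimensional predictor, a design density bounded away from zero and infinity, and errors that lie in a known finite interval and may depend on the predictor. The regression function, the scale function and the conditional error density (in a Sobolev norm) are Hölder in the predictor, of a known order $\beta>d/4$. The marginal error density lies in a Sobolev ball of order $\alpha\ge2$ around a smooth pivot. We prove that the minimax second-order term of the mean integrated squared error is the direct-observation gain, with its exact constant, offset by a cost of exact order $n^{-8\beta/(4\beta+d)}$. Hence the full gain is attainable if and only if $\beta>d(\alpha+1)/(4\alpha)$. It is then attained, without knowledge of the Sobolev ball, by integrating a blockwise-shrinkage density estimator based on jackknifed residuals. The integral of the original 2007 estimator need not even be $\sqrt n$-consistent.

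**Keywords and phrases** Adaptation · Error depending on predictor · Heteroscedasticity · Jackknife · Second-order minimax

## 1 Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$ satisfying

$$Y=m(X)+\sigma(X)\xi,\qquad E\{\xi|X\}=0,\quad \mathrm{Var}\{\xi|X\}=1. \tag{1}$$

Here $X\in[0,1]^d$, and the functions $m$, $\sigma$ and the design density $p$ are unknown. Inference about $\xi$ has to rely on residuals, and the basic question is how much is lost by not seeing the errors.

For the error density, Efromovich (2005, 2007) showed that asymptotically nothing is lost if $d=1$ and the nuisance functions are differentiable. See Plancade (2009) for pointwise risk.

For the cumulative distribution function (cdf), the published theory that we know of is of first order and assumes errors independent of predictors. Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010) obtained linear expansions of the residual empirical cdf. Müller et al. (2009) did so for homoscedastic regression with smoothness above $3d/2$. Efficiency was studied by Müller et al. (2004) and Chown (2016).

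First-order theory cannot rank efficient estimators or say how much to smooth. For direct observations, Golubev and Levit (1996) found the best possible second-order improvement, which has order $n^{-(2\alpha+2)/(2\alpha+1)}$ for a density with $\alpha$ derivatives. Efromovich (2004) used blockwise shrinkage for the corresponding problem with biased data. Efromovich (2007, Sect. 2.5) then conjectured that integrating the error density estimator can give a second-order efficient cdf estimator in model (1).

The aim of this article is to settle that question. Let $V/n$ be the first-order term of the mean integrated squared error (MISE), and let $G_n$ be the Golubev–Levit gain. Under the assumptions of Sect. 2.3, which include nuisance smoothness $\beta>d/4$ and density smoothness $\alpha\ge 2$, we show that

$$\inf_{\check F}\sup_P\Big[E\int(\check F-F)^2-\frac{V(P)}n\Big]=-(1+o(1))G_n+c_nn^{-8\beta/(4\beta+d)},$$

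where $c_n$ is bounded away from zero and infinity. Above the threshold $\beta=d(\alpha+1)/(4\alpha)$ the whole gain survives. Below it the second-order term changes both its order and its sign.

Several ingredients come from earlier work.

- Blockwise shrinkage follows Efromovich (1985), and the use of the van Trees inequality for the gain follows Golubev and Levit (1996).
- For $d=1$, the exponent $8\beta/(4\beta+d)$ appears in the second-order analysis of variance estimation by Hall and Marron (1990). Dalalyan et al. (2006) study the second-order cost of a nuisance function in estimating a scalar shift.
- The boundary $d/4$ and random-sign perturbations of $m$ are familiar from quadratic functionals (Robins et al., 2008; Aronow and Lopatto, 2026). Mukherjee et al. (2017) removed design smoothness from first-order results for such functionals.
- Our bias correction is a generalized jackknife (Schucany et al., 1971), averaged over subsamples as in Koltchinskii (2022).

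Section 2 presents the estimator, the results and two examples. Sections 3–5 contain the proofs.

## 2 Estimation of the error distribution

### 2.1 Nonparametric regression model

The error $\xi$ takes values in a known interval $[a,a+b]$. Put $u_0:=-a/b$ and $\epsilon:=u_0+\xi/b\in[0,1]$. Let $\psi(u|x)$ be the conditional density of $\epsilon$, extended by zero to the real line. Let $f$ and $F$ be the marginal density and cdf of $\epsilon$, and let $P$ be the law of $(X,Y)$.

Write $\varphi_j(u):=2^{1/2}\cos(\pi ju)$, $\theta_j:=E\varphi_j(\epsilon)$ and $\omega_j:=(\pi j)^{-2}$. Any $\check F\in L_2[0,1]$ can be expanded as $u+\sum_{j\ge1}\check\theta_j2^{1/2}\sin(\pi ju)/(\pi j)$, and then

$$\int_0^1(\check F-F)^2=\sum_{j\ge1}\omega_j(\check\theta_j-\theta_j)^2. \tag{2}$$

The influence function of $F(u)$ is

$$\Lambda(u):=I(\epsilon\le u)-F(u)+\psi(u|X)\big[\xi/b+(u-u_0)(\xi^2-1)/2\big].$$

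For independent errors it is the one in Akritas and Van Keilegom (2001). Its $j$th sine coefficient is $\Lambda_j/(\pi j)$, where

$$\Lambda_j:=\varphi_j(\epsilon)-\theta_j-E\{\varphi_j'(\epsilon)|X\}\,\xi/b-E\{(\epsilon-u_0)\varphi_j'(\epsilon)|X\}\,(\xi^2-1)/2. \tag{3}$$

The first-order term of the MISE is $V(P)/n$, with

$$V(P):=\int_0^1E\Lambda^2(u)\,du=\sum_{j\ge1}\omega_jv_j,\qquad v_j:=E\Lambda_j^2. \tag{4}$$

### 2.2 Second-order oracle

Set $q_1:=\lceil\ln^8n\rceil$, $L_k:=\lfloor q_k/\ln n\rfloor$, $q_{k+1}:=q_k+L_k$ and $B_k:=\{q_k,\dots,q_{k+1}-1\}$. We use $K$ blocks, ending at the frequency $J:=q_{K+1}-1$ specified in Sect. 2.4. Let $\lambda_k:=L_k/n$. The Euclidean norm and inner product over $B_k$ are denoted by $\|\cdot\|_k$ and $\langle\cdot,\cdot\rangle_k$.

Imagine unbiased estimates of $\theta_j$, $j\in B_k$, each with variance $1/n$. Multiplying them by $1-w$ lowers their total risk by $(2w-w^2)\lambda_k-w^2\|\theta\|_k^2$. The maximum over $w$ is $\lambda_k^2/(\lambda_k+\|\theta\|_k^2)$. In view of (2), we define the oracle gain as

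$$\Gamma_n(f):=\sum_{k=1}^K\omega_{q_k}\frac{\lambda_k^2}{\lambda_k+\|\theta\|_k^2}. \tag{5}$$

Let $|g|_\alpha^2:=\sum_{j\ge1}(\pi j)^{2\alpha}(\int_0^1 g\varphi_j)^2$. For a ball of squared radius $Q$ in this seminorm, the Golubev–Levit gain takes the form

$$G_n:=\frac{\alpha+1}{\pi^2\alpha\,nM},\qquad M:=\Big[\frac{\alpha(2\alpha+1)Qn}{(\alpha+1)\pi^{2\alpha}}\Big]^{1/(2\alpha+1)}. \tag{6}$$

### 2.3 Assumptions

The space $C^\beta$ consists of functions on $[0,1]^d$ with bounded derivatives up to order $\lceil\beta\rceil-1$, the highest ones being Hölder with exponent $\beta+1-\lceil\beta\rceil$. The same definition applies to functions with values in the $L_2$-Sobolev space $H^\kappa=H^\kappa(\mathbb R)$. Fix a constant $C_*$.

**Assumption A** Model (1) holds with $\xi\in[a,a+b]$, $C_*^{-1}\le p\le C_*$ and $\sigma\ge C_*^{-1}$. For a given $\beta>d/4$, the $C^\beta$ norms of $m$ and $\sigma$ are at most $C_*$.

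**Assumption B** The $H^\kappa$-valued map $x\mapsto\psi(\cdot|x)$ has $C^\beta$ norm at most $C_*$. Here either $\kappa\ge2$, or $\kappa\ge1$ and $\beta\ge d$.

The assumptions of Efromovich (2007) imply these with $d=\beta=\kappa=1$.

A *pivot* is a density $f_0$ with mean $u_0$ and variance $b^{-2}$ that is the fourth power of an infinitely differentiable function with compact support in $(0,1)$. Fix a pivot, $\alpha\ge\max(2,\kappa)$ and $Q>0$. Let $\mathcal P$ be the class of laws satisfying Assumptions A and B and $|f-f_0|_\alpha^2\le Q$. The maximal regret of an estimator $\check F$ is

$$\mathcal R_n(\check F):=\sup_{P\in\mathcal P}\Big[E\int_0^1(\check F-F)^2-V(P)/n\Big].$$

We call $\check F$ *second-order efficient* if $\mathcal R_n(\check F)=-(1+o(1))G_n$.

### 2.4 Residuals

Define

$$s:=\min(\beta/d,\,2/5),\qquad \tau:=n^{-4s/(4s+1)},\qquad R:=\lceil12(4s+1)/(4s-1)\rceil,$$

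and let $K$ be the largest integer for which $J\le\tau^{-1/3}$. Throughout, $n$ is sufficiently large.

Each frequency $j\le J$ has its own residuals. Divide $[0,1]^d$ into cubes $D$ of side

$$h_j:=1/\big\lceil(j^{5/4-s}\tau)^{-1/(2sd)}\big\rceil .$$

On a cube with corner $x_D$, let $\mathbf w(x)$ be the vector of monomials of degree less than $\beta$ in $(x-x_D)/h_j$. Put $z(x,y):=(\mathbf w\mathbf w^T,y\mathbf w,y^2\mathbf w)$. For a triple $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ of the same format, and for $\boldsymbol\mu=(\mu_1,\mu_2)$, put

$$\mathbf m_\zeta(x):=\big(\mathbf w^T\zeta_0^{-1}\zeta_1,\ \mathbf w^T\zeta_0^{-1}\zeta_2\big),\qquad e(y,\boldsymbol\mu):=u_0+\frac{y-\mu_1}{b(\mu_2-\mu_1^2)^{1/2}}.$$

We set $e(y,\mathbf m_\zeta(x)):=0$ whenever it is undefined.

Let $I_D:=\{l:X_l\in D\}$ and $n_D:=|I_D|$. For $S\subset I_D$, let $\bar z_S$ be the average of $z(X_l,Y_l)$ over $S$. Thus $\mathbf m_{\bar z_S}$ is the least squares polynomial fit to $(Y,Y^2)$ based on $S$.

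For $i=1,\dots,R$, let $U_{D,i}$ be the average of $\varphi_j\big(e(Y_l,\mathbf m_{\bar z_S}(X_l))\big)$ over all $S\subset I_D$ of size $i\lfloor n_D/(2R)\rfloor$ and all $l\in I_D\setminus S$. Set $U_{D,i}:=0$ if $n_D<2R$. Define

$$\hat\theta_j:=\sum_D\frac{n_D}n\sum_{i=1}^Rc_iU_{D,i},\qquad c_i:=\prod_{1\le i'\le R,\ i'\ne i}\frac i{i-i'}. \tag{7}$$

By Lagrange interpolation, $\sum_ic_i=1$ and $\sum_ic_ii^{-r}=0$ for $1\le r<R$.

Finally, let $\hat w_k:=\lambda_k/\|\hat\theta\|_k^2$ if $\|\hat\theta\|_k^2>(1+1/\ln n)\lambda_k$, and $\hat w_k:=1$ otherwise. The estimators are

$$\hat f:=1+\sum_{j<q_1}\hat\theta_j\varphi_j+\sum_{k=1}^K(1-\hat w_k)\sum_{j\in B_k}\hat\theta_j\varphi_j,\qquad \hat F(u):=\int_0^u\hat f. \tag{8}$$

They use only the data, $a$, $b$ and $\beta$.

### 2.5 Assertions

**Theorem 1** *Under Assumptions A and B, for all $n\ge n_0$,*

$$E\int_0^1(\hat F-F)^2\le\frac{V(P)}n-\Big(1-\frac C{\ln n}\Big)\Gamma_n(f)+C\Big[\tau\Gamma_n^{1/2}(f)+\tau^2+\frac1{nJ}\Big]+\sum_{j>J}\omega_j\theta_j^2. \tag{9}$$

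*The constants $C$ and $n_0$ depend only on $a,b,d,\beta,\kappa$ and $C_*$.*

**Theorem 2** *Let $\mathcal P$ be the class of Sect. 2.3, so that $\beta>d/4$ and $\alpha\ge2$. Let $C_*$ be sufficiently large, given $f_0,\alpha$ and $Q$. Put $\beta^*:=d(\alpha+1)/(4\alpha)$.*

(a) *There are constants $0<c<C<\infty$ such that*

$$-(1+o(1))G_n+c\,n^{-\frac{8\beta}{4\beta+d}}\le\inf_{\check F}\mathcal R_n(\check F)\le\mathcal R_n(\hat F)\le-(1+o(1))G_n+C\,n^{-\frac{8\beta}{4\beta+d}}, \tag{10}$$

*where the infimum is over all estimators.*

(b) *A second-order efficient estimator exists if and only if $\beta>\beta^*$, and then $\hat F$ is one. If $\beta<\beta^*$, the minimax regret is positive and of exact order $n^{-8\beta/(4\beta+d)}$.*

(c) *If $\beta>\beta^*$ and $\kappa=\alpha$, the derivative $\hat f$ of $\hat F$ attains Pinsker's bound:*

$$\sup_{P\in\mathcal P}E\int_0^1(\hat f-f)^2\le(1+o(1))\,[Q(2\alpha+1)]^{\frac1{2\alpha+1}}\Big[\frac{\alpha}{\pi(\alpha+1)n}\Big]^{\frac{2\alpha}{2\alpha+1}}.$$

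We add five comments. First, the lower bound is proved with uniform design, constant scale and errors independent of predictors. Neither a rough design nor dependence of the kind allowed by Assumption B moves the threshold.

Second, the bound $-(1+o(1))G_n$ is proved with $m$ constant as well. For $\beta>\beta^*$, the statistician therefore matches, to second order, an oracle who sees the errors up to one common shift and scale.

Third, the MISE of $\hat F$ is at most $(V(P)+o(1))/n$, uniformly over $\mathcal P$, for every $\beta>d/4$.

Fourth, if $\beta\ge2d/5$ and $\kappa\ge2$, the single estimator tuned to smoothness $2d/5$ is second-order efficient for all $\alpha$, $Q$ and pivots.

Fifth, the results are asymptotic, and no claim is made about small samples. We do not find the constant of the cost term in (10), and we do not treat adaptation to $\beta<2d/5$ or unbounded errors.

### 2.6 Examples

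*Example 1* Let $\beta=1$. For $d=1,2$, second-order efficiency holds for all $\alpha\ge2$. This includes the setting of the conjecture. For $d=3$ it holds exactly when $\alpha>3$, and for $2\le\alpha<3$ the minimax regret is positive and of order $n^{-8/7}$.

*Example 2* The estimator of Efromovich (2007) does need to be modified. It estimates $p$, $m$ and $\sigma$ from separate subsamples of size $n_1\sim n/b_n$, where $b_n\sim\ln\ln n$. By Lemma 1 of that article, $\hat p$, $\hat m$ and $\hat\sigma^2$ have MISE $O(n^{-2/3}\ln^5n)$. By construction, $\hat p,\hat\sigma\ge1/b_n$.

Take $d=1$, $p=\sigma=1$, $m=0$, $a=-b/2$, and independent errors with a symmetric pivot density. Then $E\{\xi\varphi_1'(\epsilon)\}=0$ and $E\varphi_1'(\epsilon)\neq0$. By Taylor's formula, the first empirical Fourier coefficient of the residuals equals

$$\theta_1-b^{-1}E\varphi_1'(\epsilon)\int_0^1\hat m+O_P(n^{-1/2}).$$

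Its block has length one, so shrinkage changes it by $O(n^{-1/2})$.

Given $\hat p$, the integral $\int\hat m$ is the mean of $n_1$ iid centered variables $Y_l/\hat p(X_l)$. They are $O(b_n)$, and their variance tends to one in probability. Hence $n_1^{1/2}\int\hat m$ is asymptotically standard normal. By (2) and Fatou's lemma, the integrated estimator has MISE at least $cb_n/n$, and it is not $\sqrt n$-consistent.

## 3 Several technical results

Below, $c$, $C$ and $C_q$ are generic positive constants, and $\mathbb P_n$ denotes the sample average. Put

$$N:=(n\tau^2)^{-1}=n^{(4s-1)/(4s+1)},\qquad N_j:=nh_j^d\asymp Nj^{(5-4s)/(8s)}.$$

Since $1/4<s\le2/5$, we have $J\asymp\tau^{-1/3}$ and, for $j\le J$,

$$h_j^{2\beta}\le h_j^{2sd}\le j\tau,\qquad jh_j^\beta\le N^{-1/24},\qquad j^2/N_j\le CN^{-1/6},\qquad\sum_{j\le J}N_j^{-1}\le C/N. \tag{11}$$

Fix $j\le J$, and let $E_D$ be expectation given $X\in D$. Define

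$$\zeta_D:=E_Dz(X,Y),\qquad \Psi_D(\zeta):=E_D\varphi_j\big(e(Y,\mathbf m_\zeta(X))\big).$$

For $X\in D$, put $\epsilon^*:=e(Y,\mathbf m_{\zeta_D}(X))$. Let $\theta_j^*:=E\varphi_j(\epsilon^*)$ and

$$\Lambda_j^*:=\varphi_j(\epsilon^*)-\theta_j^*+\nabla\Psi_D(\zeta_D)\cdot(z(X,Y)-\zeta_D).$$

Assumptions A and B are in force in Lemmas 1–3.

**Lemma 1** (a) *For $q\ge1$, the derivatives of $\Psi_D$ of order $q$ are bounded by $C_qj^{q-1}$ in a ball of fixed radius around $\zeta_D$.*

(b) *$|\theta_j^*-\theta_j|\le h_j^{2\beta}j^{2-\kappa}\rho_j$, where $\sum_j\rho_j^2\le C$.*

(c) *Almost surely, $\sum_{j\ge1}(\Lambda_j-\varphi_j(\epsilon)+\theta_j)^2\le C$ and $|\Lambda_j^*-\Lambda_j|\le Cjh_j^\beta$.*

**Lemma 2** *Write $\hat\theta_j=\theta_j^*+\mathbb P_n\Lambda_j^*+r_j$. For every $q\ge2$,*

$$|Er_j|\le Cn^{-2},\qquad (E|r_j|^q)^{1/q}\le\frac{C_qj}{(nN_j)^{1/2}},\qquad|E\{r_j\mathbb P_n\Lambda_j^*\}|\le\frac{Cj^2}{nN_j}.$$

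The last bound is much smaller than the one given by the Cauchy–Schwarz inequality. This is what makes a second-order statement possible.

**Lemma 3** *Let $\bar\theta_j:=E\hat\theta_j$ and $Z_j:=\hat\theta_j-\bar\theta_j$. With probability at least $1-Cn^{-4}$, for all $k\le K$,*

$$\big|\|Z\|_k^2-\lambda_k\big|\le\lambda_k\ln^{-2}n,\qquad|\langle\bar\theta,Z\rangle_k|\le\|\bar\theta\|_k\lambda_k^{1/2}\ln^{-2}n. \tag{12}$$

We next describe the prior for the lower bound. Let $\Lambda_j^0(u)$ be (3), regarded as a function of $\epsilon=u$, for independent errors with density $f_0$. It equals $\varphi_j(u)$ plus a quadratic polynomial whose coefficients decrease faster than any power of $j$. Let $v_j^0$ and $V_0$ be the corresponding quantities in (4). Then $v_j^0\to1$.

Fix a small $\gamma>0$ and put $\chi:=(f_0+\gamma^2)^{-1/2}$. In statements about the prior, $c$ and $C$ do not depend on $\gamma$, while $O(\cdot)$ and $o(\cdot)$ may. Define

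$$\begin{aligned}g_j&:=\Lambda_j^0,&\nu_j^2&:=n^{-1}(M/j)^2,&&1\le j\le\gamma M,\\ g_j&:=\chi\varphi_j-\textstyle\int\chi\varphi_jf_0,\quad&\nu_j^2&:=n^{-1}[(M/j)^{\alpha+1}-1],\quad&&\gamma M<j<M.\end{aligned}$$

Let $\vartheta_j/\nu_j$ be iid with a smooth compactly supported density having mean zero, variance $1-\gamma^2$ and Fisher information at most $1+3\gamma^2$. A smoothly truncated normal density will do. Set

$$g:=\sum_{j<M}\vartheta_jg_j,\qquad q_\vartheta:=f_0(1+g),\qquad\iota:=Mn^{-1/2}\ln n.$$

Because $\alpha\ge2$, we have $\iota\ln n=o(1/M)$.

Take a smooth function $\eta$ with compact support in $(0,1)^d$, $\int\eta=0$ and $\int\eta^2=1$. Divide $[0,1]^d$ into cubes of side $h:=1/\lceil n^{2/(4\beta+d)}\rceil$. With independent random signs $\varsigma_D$ and a small constant $c_0$, put

$$m_1(x):=\delta\sum_D\varsigma_D\,\eta((x-x_D)/h),\qquad\delta:=c_0h^\beta.$$

Let $\varsigma$ be an independent Bernoulli(1/2) variable if $\beta\le\beta^*$, and let $\varsigma:=0$ otherwise. Given all these parameters, $X_l$ is uniform, $W_l$ is independent of $X_l$ with density $q_\vartheta$, and

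$$Y_l=\varsigma m_1(X_l)+W_l. \tag{13}$$

The error $\epsilon_l$ is the affine standardization of $W_l$, so its density $f_\vartheta$ depends only on $\vartheta$.

If $\varsigma m_1$ were known, the score for $\vartheta_j$ would be $S_j:=\sum_lg_j(W_l)/(1+g(W_l))$. The actual score is $E\{S_j|\text{data},\vartheta\}$. Hence the prior average of the Fisher information is $ES_j^2-\mathcal D_j$, where

$$\mathcal D_j:=E\,\mathrm{Var}\{S_j|\text{data},\vartheta\}.$$

**Lemma 4** (a) *The prior probability that the law (13) is outside $\mathcal P$ is $O(n^{-2})$.*

(b) *Uniformly over the support of the prior, $\|g\|_\infty=O(\iota)$ and $V(P)=V_0+O(\iota)$, and $\partial\theta_j/\partial\vartheta_j=v_j^0+O(j\iota)$ for $j\le\gamma M$. For all but $O(1)$ indices $j\in(\gamma M,M)$,*

$$\sum_{\gamma M<k\le2M}\omega_k\big(E\,\partial\theta_k/\partial\vartheta_j\big)^2\ge(1-2\gamma^2)\omega_j.$$

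(c) *If $\beta\le\beta^*$, then $\mathcal D_{j_0}\ge cn^2\tau^2$ for some $j_0$ depending only on $f_0$.*

*Remark 1* We use three known inequalities.

(i) Talagrand (1996). Let $\Xi_l$ be iid centered Euclidean vectors with norm at most $A$ and variance at most $v$ in every direction. For $T:=\|\sum_{l\le n}\Xi_l\|$,

$$P(|T-ET|>x)\le C\exp\{-cx^2/(nv+A\,ET+Ax)\}.$$

(ii) Boucheron et al. (2013, Theorem 6.10). If $T$ is a convex 1-Lipschitz function of independent variables with values in $[-A,A]$, then $P(T>ET+x)\le\exp\{-x^2/(8A^2)\}$.

(iii) The van Trees inequality (Gill and Levit, 1995). Let the $\vartheta_j$ be independent, with smooth compactly supported densities having Fisher informations $I_j$. Suppose that, in a regular model, the prior average of the information matrix for $(\vartheta_j)_{j\in\mathcal J}$ is at most $\mathcal I$ times the identity. Then any estimator $\check T$ of a smooth vector $T(\vartheta)$ satisfies

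$$E\|\check T-T\|^2\ge\sum_{j\in\mathcal J}\frac{\|E\,\partial T/\partial\vartheta_j\|^2}{\mathcal I+I_j}.$$

Our likelihood is a polynomial in $\vartheta$, with bounded score and with support not depending on $\vartheta$, so the model is regular.

## 4 Proof of Theorems 1 and 2

*Proof of Theorem 1* Put $\Delta_j:=\bar\theta_j-\theta_j$. We claim that $h_j^{2\beta}j^{2-\kappa}\le j\tau$. For $\kappa\ge2$ this follows from (11). If $\kappa\ge1$ and $\beta\ge d$, then $h_j^{2\beta}\le(j\tau)^2$, and the claim follows from $j^2\tau\le1$. Thus Lemmas 1 and 2 give

$$\sum_{j\le J}\omega_j\Delta_j^2\le C\tau^2. \tag{14}$$

The same lemmas give $n\,\mathrm{Var}(\hat\theta_j)\le v_j+Cjh_j^\beta+Cj^2/N_j$. Since $\sum_{j\le J}h_j^\beta/j\le C(J\tau)^{1/2}\le C/J$, it follows from (11) and (14) that

$$\sum_{j\le J}\omega_jE(\hat\theta_j-\theta_j)^2\le V(P)/n+C\tau^2+C/(nJ). \tag{15}$$

It remains to find the effect of shrinkage. The $\hat\theta_j$ are uniformly bounded, so the event on which (12) fails contributes $O(n^{-3})$ to the expectations below. Assume (12), fix a block and drop its index. Put $t:=1/\ln n$ and $w:=\lambda/(\lambda+\|\bar\theta\|^2)$. Then

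$$\|\hat\theta\|^2=(\lambda/w)\big(1+O(t^2w^{1/2})\big),\qquad|\hat w-w|\le Ctw^{3/2}. \tag{16}$$

The first relation follows by expanding $\|\bar\theta+Z\|^2$. It implies the second when $\|\hat\theta\|^2>(1+t)\lambda$. In the other case $\hat w=1$, and the first relation forces $w\ge1-Ct$.

Shrinkage changes the loss (2) in this block by

$$\hat w^2\sum\omega_j\hat\theta_j^2-2\hat w\sum\omega_jZ_j^2-2\hat w\sum\omega_j\bar\theta_jZ_j-2\hat w\sum\omega_j\hat\theta_j\Delta_j. \tag{17}$$

Within the block, $\omega_j=\omega(1+O(t))$ with $\omega:=\omega_{q_k}$. By (12) and (16), the first two terms add up to $-(1+O(t))\omega\lambda w$.

In the third term, replace $\hat w$ by the nonrandom $w$. The error is at most $Ct\omega w^{3/2}\|\bar\theta\|\lambda^{1/2}\le Ct\omega\lambda w$, and the resulting term has mean zero. The fourth term is at most $C\omega(\lambda w)^{1/2}\|\Delta\|$ in absolute value.

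Let $\bar\Gamma$ be (5) with $\bar\theta$ in place of $\theta$. Summing over blocks and using (14), the expected change is at most

$$-(1-Ct)\bar\Gamma+C\tau\bar\Gamma^{1/2}+Cn^{-3}.$$

The map $x\mapsto\lambda(\lambda+x^2)^{-1/2}$ is 1-Lipschitz, so $|\bar\Gamma^{1/2}-\Gamma_n^{1/2}(f)|\le C\tau$ by (14). Together with (2) and (15), this proves (9). □

*Proof of the upper bound in (10)* On $\mathcal P$, the last sum in (9) is at most $CJ^{-2\alpha-2}\le C\tau^2$.

Suppose first that $\beta\le\beta^*$. Then $s=\beta/d\le3/8$, and both $1/(nJ)$ and $G_n$ are $O(\tau^2)$. Inequality (9) gives $\mathcal R_n(\hat F)\le C\tau^2$, which is the required bound after enlarging $C$.

Now let $\beta>\beta^*$. Then $s>(\alpha+1)/(4\alpha)$, so $\tau^2=o(G_n)$. Since $G_n\asymp M^{-2\alpha-2}$, this implies $M=o(J)$ and $1/(nJ)=o(G_n)$.

Take $w_k:=\min\{1,(q_k/M)^{\alpha+1}\}$. By the maximum property in Sect. 2.2,

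$$\Gamma_n(f)\ge\sum_k\omega_{q_k}(2w_k-w_k^2)\lambda_k-(\pi M)^{-2\alpha-2}\sum_{j\ge q_1}(\pi j)^{2\alpha}\theta_j^2.$$

The last sum is at most $Q+o(1)$, because $q_1\to\infty$ and $|f_0|_\alpha<\infty$. The first is a Riemann sum. Using (6), we get, uniformly over $\mathcal P$,

$$\Gamma_n(f)\ge\frac{1+o(1)}{\pi^2nM}\Big[\frac2\alpha-\frac1{2\alpha+1}+1-\frac{\alpha+1}{\alpha(2\alpha+1)}\Big]=(1+o(1))G_n.$$

All remainder terms in (9) are therefore $o(\Gamma_n(f))$, and the bound follows. □

*Proof of the lower bound in (10)* We may assume that $0\le\check F\le1$. By Lemma 4(a,b), with expectation taken under the prior,

$$\mathcal R_n(\check F)\ge\sum_{j\ge1}\omega_j\big[E(\check\theta_j-\theta_j)^2-v_j^0/n\big]-o(G_n). \tag{18}$$

For $j\le\gamma M$, apply Remark 1(iii) to the single coordinate $\vartheta_j$. The averaged information is $nv_j^0(1+O(\iota))-\mathcal D_j$, and $I_j\le2n(j/M)^2$. The inequality $x^2/y\ge2x/n-y/n^2$ gives

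$$E(\check\theta_j-\theta_j)^2\ge n^{-1}\big[v_j^0-O(j\iota)-2(j/M)^2\big]+\mathcal D_j/n^2.$$

These frequencies therefore contribute to (18) at least

$$-C\gamma G_n-o(G_n)+n^{-2}\sum_{j\le\gamma M}\omega_j\mathcal D_j. \tag{19}$$

Next take $\mathcal J=\{j:\gamma M<j<M\}$. Since $\chi^2f_0\le1$, we have $\int(\sum_{\mathcal J}x_jg_j)^2f_0\le\sum x_j^2$. Thus the information matrix is at most $n(1+O(\iota))$ times the identity, even when $\varsigma m_1$ is known. Also

$$(n+\nu_j^{-2})^{-1}=n^{-1}[1-(j/M)^{\alpha+1}].$$

Apply Remark 1(iii) to $T=(\omega_k^{1/2}\theta_k)_{\gamma M<k\le2M}$ and use Lemma 4(b):

$$\sum_{j>\gamma M}\omega_jE(\check\theta_j-\theta_j)^2\ge\frac{1-C\gamma^2}n\sum_{\gamma M<j<M}\omega_j\big[1-(j/M)^{\alpha+1}\big]-o(G_n).$$

Recall that $v_j^0\to1$ and $\sum_{j>\gamma M}\omega_j\le C/(\gamma M)$. The frequencies $j>\gamma M$ thus contribute to (18) at least

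$$-\frac1n\sum_{j\ge1}\omega_j\min\{1,(j/M)^{\alpha+1}\}-C\gamma G_n-o(G_n)=-(1+C\gamma+o(1))G_n. \tag{20}$$

If $\beta\le\beta^*$, the last term of (19) is at least $cn^{-8\beta/(4\beta+d)}$ by Lemma 4(c). If $\beta>\beta^*$, this power of $n$ is $o(G_n)$. Adding (19) and (20), and letting $\gamma\to0$ sufficiently slowly, proves part (a). Part (b) follows by comparing the two exponents in (10). □

*Proof of part (c)* We return to a single block on the event (12), and show that

$$\|(1-\hat w)\hat\theta-\bar\theta\|^2\le(1+Ct^{1/2})\lambda(1-w). \tag{21}$$

If $\|\bar\theta\|^2\le t\lambda/2$, then $\hat w=1$ by (16), and (21) is immediate. Otherwise $1-w\ge t/3$. In that case (12) and (16) give

$$\|(1-w)\hat\theta-\bar\theta\|^2\le(1+Ct^2)\lambda(1-w),\qquad\|(\hat w-w)\hat\theta\|^2\le Ct^2\lambda\le Ct\lambda(1-w),$$

and (21) follows.

With $\kappa=\alpha$, Lemmas 1 and 2 and (11) yield

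$$\sum_{j\le J}\Delta_j^2+\sum_{j>J}\theta_j^2+\sum_{j<q_1}\mathrm{Var}(\hat\theta_j)\le C(\tau^2+J^{-2\alpha}+q_1/n)=o(M/n).$$

The map $x\mapsto[\lambda x^2/(\lambda+x^2)]^{1/2}$ is 1-Lipschitz. Hence the MISE of $\hat f$ is at most

$$(1+o(1))\sum_k\min_w\big[(1-w)^2\lambda_k+w^2\|\theta\|_k^2\big]+o(M/n).$$

Choose $w=\min\{1,(q_k/M')^\alpha\}$ with $M'\asymp M$. The sum is then at most

$$(1+o(1))\Big[\frac{2\alpha^2M'}{(\alpha+1)(2\alpha+1)n}+Q(\pi M')^{-2\alpha}\Big].$$

Minimizing over $M'$ gives the stated constant. □

## 5 Proof of Lemmas 1–4

*Proof of Lemma 1* Let $\mathbf m:=(m,m^2+\sigma^2)$. Let $\Pi$ be the orthogonal projection in $L_2(p)$ onto piecewise polynomials of degree less than $\beta$ on the $j$th partition. On the cube $D$, the function $\mathbf m_{\zeta_D}$ coincides with $\mathbf m^*:=\Pi\mathbf m$.

The eigenvalues of $E_D\mathbf w\mathbf w^T$ lie between positive constants. Hence $\Pi$ is bounded in the supremum norm, and

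$$\|\Pi\phi-\phi\|_\infty\le Ch_j^\beta\|\phi\|_{C^\beta}\quad\text{for all }\phi\in C^\beta. \tag{22}$$

For $\phi\in H^\kappa$ supported in $[0,1]$, put $\tilde\phi_r(t):=\int u^re^{\mathrm itu}\phi(u)\,du$. Then

$$|\tilde\phi_r(t)|\le\frac{C_r\|\phi\|_{H^1}}{|t|},\qquad\sum_{j\ge1}j^{2\kappa}\sup_{|t-\pi j|\le1}|\tilde\phi_r(t)|^2\le C_r\|\phi\|^2_{H^\kappa}. \tag{23}$$

The first bound is integration by parts. For the second, bound each supremum by $C\int_{|t-\pi j|\le1}(|\tilde\phi_r|^2+|\tilde\phi_{r+1}|^2)\,dt$ and use Plancherel's identity.

Define $\Phi(x,\boldsymbol\mu):=E\{\varphi_j(e(Y,\boldsymbol\mu))|X=x\}$. Given $X=x$, and for $|\boldsymbol\mu-\mathbf m(x)|\le c$, we have $e(Y,\boldsymbol\mu)=e_0+e_1\epsilon$. Here $e_0$ and $e_1$ are smooth functions of $(\mathbf m(x),\boldsymbol\mu)$, equal to 0 and 1 at $\boldsymbol\mu=\mathbf m(x)$. Therefore

$$|\nabla_{\boldsymbol\mu}^q\Phi|\le C_qj^q\max_{r\le q}|\tilde\psi_r(\pi je_1|x)|\le C_qj^{q-1}. \tag{24}$$

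Since $\Psi_D(\zeta)=E_D\Phi(X,\mathbf m_\zeta(X))$, the chain rule proves (a).

Put $A_j(x):=\nabla_{\boldsymbol\mu}\Phi(x,\mathbf m(x))$. Its components are linear combinations of $\int\varphi_j'\psi(\cdot|x)$ and $\int u\varphi_j'\psi(\cdot|x)$, with $C^\beta$ coefficients that do not depend on $j$. By (23) and Assumption B,

$$\|A_j\|_{C^\beta}\le Cj^{1-\kappa},\qquad\sum_j|A_j(x)|^2\le C. \tag{25}$$

Apply Taylor's formula to $\theta_j^*-\theta_j=E\{\Phi(X,\mathbf m^*)-\Phi(X,\mathbf m)\}$. By orthogonality, the linear term equals $E\{(A_j-\Pi A_j)\cdot(\mathbf m^*-\mathbf m)\}$. By (22) and (25), it is at most $Ch_j^{2\beta}j^{1-\kappa}$ in absolute value.

On the segment from $\mathbf m$ to $\mathbf m^*$ we have $\pi j|e_1-1|\le Cjh_j^\beta\le1$. By (24), the remainder is at most

$$Ch_j^{2\beta}j^2\,E\max_{r\le2}\sup_{|t-\pi j|\le1}|\tilde\psi_r(t|X)|.$$

Now (23) and $\sum j^{-2}<\infty$ give (b).

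Finally, let $A_j^*(x):=\nabla_{\boldsymbol\mu}\Phi(x,\mathbf m^*(x))$. The derivative of $\mathbf m_\zeta(x')$ at $\zeta_D$ in the direction $z(X,Y)-\zeta_D$ is

$$\mathbf w(x')^T(E_D\mathbf w\mathbf w^T)^{-1}\mathbf w(X)\,[(Y,Y^2)-\mathbf m^*(X)].$$

Using this for $\Lambda_j^*$, and differentiating $e$ directly for $\Lambda_j$, we find

$$\begin{aligned}\Lambda_j^*&=\varphi_j(\epsilon^*)-\theta_j^*+(\Pi A_j^*)(X)\cdot[(Y,Y^2)-\mathbf m^*(X)],\\ \Lambda_j&=\varphi_j(\epsilon)-\theta_j+A_j(X)\cdot[(Y,Y^2)-\mathbf m(X)].\end{aligned}$$

The response is bounded, $|\epsilon^*-\epsilon|\le Ch_j^\beta$, and $|A_j^*-A_j|\le Cjh_j^\beta$ by (24). Together with (22) and (25), these facts prove (c). □

*Proof of Lemma 2* Condition on the sets $I_D$. By the binomial tail bound, $\min_Dn_D\ge cN_j$ outside an event of probability at most $Cne^{-cN}$. That event is negligible, because all quantities involved are bounded. Conditionally, different cubes are independent, and the observations within each cube are iid.

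Fix $D$, one of the subsample sizes $k\asymp n_D$ with $k\le n_D/2$, a set $S$ of this size, and $l\in I_D\setminus S$. Write

$$y_S:=\bar z_S-\zeta_D,\qquad \phi_l(\zeta):=\varphi_j(e(Y_l,\mathbf m_\zeta(X_l))).$$

Then $E|y_S|^q\le C_qk^{-q/2}$.

Expand $\Psi_D$ and $\phi_l$ at $\zeta_D$ up to degree $q-1$. The remainders at $\bar z_S$ are at most $C_qj^{q-1}|y_S|^q$ and $C_qj^q|y_S|^q$, respectively. For $|y_S|\le c$ this follows from Lemma 1(a) and direct differentiation. For $|y_S|>c$ it holds because the two functions and $y_S$ are bounded.

Decompose

$$\phi_l(\bar z_S)=\phi_l(\zeta_D)+\nabla\Psi_D(\zeta_D)\cdot y_S+T'_S+T''_{l,S},$$

where

$$\begin{aligned}T_S'&:=\Psi_D(\bar z_S)-\Psi_D(\zeta_D)-\nabla\Psi_D(\zeta_D)\cdot y_S,\\ T''_{l,S}&:=\phi_l(\bar z_S)-\phi_l(\zeta_D)-\Psi_D(\bar z_S)+\Psi_D(\zeta_D).\end{aligned}$$

Averaged over $(S,l)$, the first two terms give exactly the mean of $\theta_j^*+\Lambda_j^*$ over the observations in $D$. Hence $r_j=\sum_D(n_D/n)r_D$, where $r_D$ combines the averages of $T'+T''$ with the weights $c_i$.

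*The mean.* We have $ET''_{l,S}=0$. A mixed moment of $y_S$ of order $q\ge2$ is a polynomial in $1/k$, with bounded coefficients and with no power below $q/2$. Expanding $\Psi_D$ to degree $2R-1$ therefore gives

$$ET_S'=\sum_{r=1}^{R-1}a_rk^{-r}+O\big((j^2/k)^R\big),$$

where the $a_r$ do not depend on $k$. The weights $c_i$ remove the sum. By (11), $|Er_D|\le CN^{-R/6}\le Cn^{-2}$.

*The moments.* The $L_q$ norm of $T'_S$ is at most $C_qj/n_D$. Given the observations in $S$, the variables $T''_{l,S}$, $l\in I_D\setminus S$, are iid, centered and bounded by $Cj|y_S|$. There are at least $n_D/2$ of them, so their average also has $L_q$ norm at most $C_qj/n_D$.

By Minkowski's inequality, $(n_D/n)r_D$ has $L_q$ norm at most $C_qj/n$. There are $n/N_j$ independent cubes, and the Marcinkiewicz–Zygmund inequality gives the second assertion.

*The covariance.* Let $\Lambda_{D,l}$ be the value of $\Lambda_j^*-E_D\Lambda_j^*$ at the $l$th observation, and let $\bar\Lambda_D$ be the average over $I_D$. These variables are bounded.

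The variable $T''_{l,S}$ is uncorrelated with $\Lambda_{D,l'}$ for $l'\ne l$. Since $Ey_S=0$, Taylor's formula gives $|E\{T''_{l,S}|X_l,Y_l\}|\le Cj^2/k$. Thus $|ET''_{l,S}\bar\Lambda_D|\le Cj^2/n_D^2$.

In $ET'_S\bar\Lambda_D$, only the indices in $S$ contribute. The quadratic part of $T'_S$ produces third moments of centered means, which contribute $O(j/k^2)$. The cubic remainder contributes $O(j^2/k^2)$ by Hölder's inequality.

Hence $|Er_D\bar\Lambda_D|\le Cj^2/n_D^2$. Summing with the weights $(n_D/n)^2$ gives $Cj^2/(nN_j)$. The remaining part of $\mathbb P_n\Lambda_j^*$ is a bounded function of the sets $I_D$, and it contributes $O(n^{-2})$ by the bound on the mean. □

*Proof of Lemma 3* Put $Z_j^0:=\mathbb P_n\varphi_j(\epsilon)-\theta_j$, so that

$$Z_j=Z_j^0+\mathbb P_n(\Lambda_j-\varphi_j(\epsilon)+\theta_j)+\big[\mathbb P_n(\Lambda_j^*-\Lambda_j)+r_j-Er_j\big].$$

Each bound below holds outside an event whose probability decreases faster than any power of $n$.

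By Lemmas 1 and 2 and (11), the bracket has $L_q$ norm at most $C_qN^{-1/24}n^{-1/2}$ for every $q$. It is therefore at most $n^{-1/2}\ln^{-3}n$ in absolute value. By Lemma 1(c) and Remark 1(i), the middle term has block norm at most $Cn^{-1/2}\ln n$.

Assumption B gives $\sum|\theta_j|\le C$ and $\|f\|_\infty\le C$. Hence

$$nE\|Z^0\|_k^2=\sum_{j\in B_k}(1+2^{-1/2}\theta_{2j}-\theta_j^2)=L_k+O(1).$$

The vector $(\varphi_j(\epsilon)-\theta_j)_{j\in B_k}$ has norm at most $CL_k^{1/2}$ and variance at most $C$ in every direction. Also $L_k\le n^{1/4}$. Apply Remark 1(i) to this vector and to its projection on $\bar\theta$. This yields

$$\big|\|Z^0\|_k-\lambda_k^{1/2}\big|\le Cn^{-1/2}\ln n,\qquad|\langle\bar\theta,Z^0\rangle_k|\le C\|\bar\theta\|_kn^{-1/2}\ln n.$$

Since $L_k\ge c\ln^7n$, all the errors are $O(\lambda_k^{1/2}\ln^{-5/2}n)$. A union bound gives (12). □

*Proof of Lemma 4* For all $j<M$ we have $|\vartheta_j|=O(Mn^{-1/2}/j)$. Therefore

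$$\|g\|_\infty=O(\iota),\qquad\|g'\|_\infty=o(1),\qquad\int_0^1(g'')^2=O(M^5/n)=O(1). \tag{26}$$

The affine map $\mathcal A$ taking $W_l$ to $\epsilon_l$ differs from the identity by $O(\iota)$. Thus $\|f_\vartheta-f_0\|_\infty=O(\iota)$, and all the $f_\vartheta$ are supported in a fixed compact subset of $(0,1)$.

Put $p_i:=\int\cos(\pi iu)\chi f_0$ for $i\in\mathbb Z$. These numbers decrease faster than any power of $|i|$, and

$$\int\varphi_k\varphi_j\chi f_0=p_{k-j}+p_{k+j},\qquad\sum_ip_i^2=\int\chi^2f_0^2\in[1-\gamma^2,1]. \tag{27}$$

(a) Multiplication by a smooth function with compact support in $(0,1)$ is bounded from a periodic Sobolev space to the one of the same order on $\mathbb R$. Hence, for every $r\ge0$,

$$\Big\|f_0\sum x_jg_j\Big\|_{H^r}^2=O\Big(\sum j^{2r}x_j^2\Big). \tag{28}$$

For $j\le\gamma M$ we have $|f_0g_j|_\alpha^2\le Cj^{2\alpha}$. For $j>\gamma M$, (27) gives $|f_0g_j|_\alpha^2\le(1+o(1))(\pi j)^{2\alpha}$. By (6), for small $\gamma$,

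$$E|f_0g|_\alpha^2\le(1-\gamma^2)Q+C\gamma^{2\alpha-1}+o(1)\le(1-\gamma^2/2)Q.$$

By (28), $|f_0g|_\alpha$ is a convex function of $(\vartheta_j/\nu_j)$ with Lipschitz constant $O(M^{-1/2})$. Remark 1(ii) shows that $|f_0g|_\alpha^2\le(1-\gamma^2/4)Q$ with probability $1-O(n^{-2})$.

Standardization has a negligible effect, because (28) gives

$$\|f_\vartheta-q_\vartheta\|_{H^\alpha}=O(\iota\|q_\vartheta\|_{H^{\alpha+1}})=O(\iota M)=o(1).$$

So $|f_\vartheta-f_0|_\alpha^2\le Q$ on the same event. This also bounds $\|f_\vartheta\|_{H^\alpha}$ in terms of $f_0,\alpha,Q$, which gives Assumption B. Assumption A holds because $\|m_1\|_{C^\beta}\le Cc_0$ and the constant scale tends to $1/b$.

(b) For independent errors, the integral formula in (4) shows that $V$ is a Lipschitz function of $f$ on bounded sets in the supremum norm. Thus $V(P)=V_0+O(\iota)$.

Let $\Lambda_k^\vartheta$ be (3) for the density $f_\vartheta$. Differentiating $\theta_k=\int\varphi_k(\mathcal Au)q_\vartheta(u)\,du$ gives

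$$\frac{\partial\theta_k}{\partial\vartheta_j}=\int\Lambda_k^\vartheta(\mathcal Au)g_j(u)f_0(u)\,du=\int\Lambda_k^0g_jf_0+O(k\iota).$$

For $k=j\le\gamma M$ this is $v_j^0+O(j\iota)$. For $j>\gamma M$ and $\gamma M<k\le2M$ it is $p_{k-j}+o(1)$. Choose $i_0$ with $\sum_{|i|\le i_0}p_i^2\ge1-3\gamma^2/2$. Keeping only the terms with $|k-j|\le i_0$ proves the last assertion for all $j>\gamma M+i_0$.

(c) In this case

$$\delta^2\asymp\tau,\qquad n\delta^2\to\infty,\qquad c/M\le n\delta^4\to0,\qquad n^2h^d\delta^4\le c_0^4. \tag{29}$$

We first show that $\varsigma$ cannot be recovered from the data, even when $\vartheta$ is known. Write $q:=q_\vartheta$, and let $\ell:=q'/q$ on $\{q>0\}$. Since $f_0$ is a smooth fourth power, (26) gives $\int\ell^4q\le C$ and $\|(q^{1/2})''\|_2=O(1)$.

Let $\bar\ell$ be $\ell\,I(4\|m_1\|_\infty|\ell|\le1)$, centered under $q$. Then $|m_1\bar\ell|\le1/2$ and $\int(\ell-\bar\ell)^2q\le C\delta^2$.

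Consider the two conditional densities $q(y-m_1(x))$ and $q(y)[1-m_1(x)\bar\ell(y)]$. The square root of each is within $O(\delta^2)$ of $q^{1/2}[1-m_1(x)\ell/2]$ in $L_2(dy)$. Replacing the first by the second therefore changes the law of the sample by $O(n^{1/2}\delta^2)=o(1)$ in total variation.

After this replacement, the likelihood ratio of the sign mixture to the law with $\varsigma=0$ has second moment

$$E\Big(1+\delta^2h^d\int\bar\ell^2q\,\sum_D\varsigma_D\varsigma_D'\Big)^n\le\exp(Cn^2h^d\delta^4)\le\exp(Cc_0^4),$$

where the $\varsigma_D'$ are independent copies of the signs. For small $c_0$, the densities $\pi_0$ and $\pi_1$ of the data given $\vartheta$ and $\varsigma=0,1$ are thus at total variation distance at most $1/2$. Consequently

$$E\,\mathrm{Var}\{\varsigma|\text{data},\vartheta\}=\frac12E\int\frac{\pi_0\pi_1}{\pi_0+\pi_1}\ge\frac18. \tag{30}$$

We now show that the complete score depends on $\varsigma$. Integration by parts gives

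$$\int(\Lambda_j^0)''f_0=\int\varphi_j\,[f_0'+b^2(u-u_0)f_0]'.$$

If this vanished for all $j$, we would have $f_0'+b^2(u-u_0)f_0=0$. Only a normal density satisfies that equation, and $f_0$ has finite support. So there is a $j_0$ such that $\phi:=\Lambda_{j_0}^0$ satisfies $a_0:=\frac12\int\phi''f_0\ne0$.

Condition on all parameters of the prior. The difference between $S_{j_0}$ and $\sum_l[\phi(W_l)-\int\phi q]$ is a centered iid sum with standard deviation $O(n^{1/2}\iota)$. Since $\int m_1=0$ and $\int m_1^2=\delta^2$, the sum $\sum_l[\phi(Y_l)-\phi(W_l)]$ has mean $\varsigma n\delta^2(a_0+o(1))$ and standard deviation $O(n^{1/2}\delta)$.

By (29), both standard deviations are $o(n\delta^2)$. Therefore, in $L_2$,

$$S_{j_0}=\sum_l\Big[\phi(Y_l)-\int\phi q\Big]-\varsigma a_0n\delta^2+o(n\delta^2).$$

The first term is a function of the data and $\vartheta$. By (30),

$$\mathcal D_{j_0}\ge(a_0^2/8-o(1))n^2\delta^4\ge cn^2\tau^2.\qquad\square$$
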